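\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\tilde}{\widetilde}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\row}{_{2\to\infty}}

\begin{document}
\title{Adjacency spectral embedding recovers stochastic blockmodels exactly in every dimension above the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sussman, Tang, Fishkind and Priebe showed that square error clustering of the adjacency spectral embedding mis-assigns $O(\log n)$ nodes of a stochastic blockmodel, provided the embedding dimension equals the rank $d$ of the model. We prove that their algorithm mis-assigns no node, simultaneously for all embedding dimensions from $d$ to $n$. When the edge variances are comparable, this holds for polylogarithmic degrees and up to nearly $\sqrt n$ blocks, under a separation condition that does not involve the embedding dimension. For a fixed number of blocks whose singular values dominate the noise, we find the sharp threshold for exact recovery and show that it is the same in every dimension. In the two-block planted partition model it is the information-theoretic threshold. The results cover directed and undirected graphs, and a penalized criterion removes the need to know the number of blocks.
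\end{abstract}

\section{Background and Overview}

Many networks contain groups of nodes that connect to the rest of the graph in similar ways. The stochastic blockmodel describes this situation by letting the probability of an edge depend only on the groups, or blocks, of its endpoints. A common way to find the blocks is to represent the nodes as vectors, using the singular value decomposition of the adjacency matrix, and then to cluster the vectors.

Algorithm~\ref{alg} with $s=1/2$ is the procedure of Sussman, Tang, Fishkind and Priebe \cite{STFP}. Their results concern a fixed blockmodel of known rank $d$ and the choice $R=d$. They bound the number of mis-assigned nodes by $O(\log n)$, for $s=0$ in their Theorem~1 and for $s=1/2$ in their Corollary~9. In practice $d$ is unknown, and it is natural to choose $R$ generously. Each extra coordinate then adds noise. For a dense graph and $R=n$, the mean squared distance from a node to its own centroid is of order $\sqrt n$, while the distances between centroids stay bounded. We show that the algorithm nevertheless returns the true blocks for every $R\ge d$.

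\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input}: an adjacency matrix $A$, a dimension $R$, an exponent $s$ and a number of blocks $K$.
\STATE \textit{Step 1}: Collect the $R$ largest singular values of $A$ in the diagonal matrix $\tilde\Sigma$, and corresponding left and right singular vectors in $\tilde U$ and $\tilde V$.
\STATE \textit{Step 2}: Form $\tilde Z=[\tilde U\tilde\Sigma^{s}\,|\,\tilde V\tilde\Sigma^{s}]$.
\STATE \textit{Step 3}: Return a partition of the rows of $\tilde Z$ into at most $K$ parts with least square error.
\end{algorithmic}
\caption{Adjacency spectral clustering in dimension $R$.}\label{alg}
\end{algorithm}

Much is known when the dimension is chosen correctly. Lyzinski et al.\ \cite{Lyz} reduced the number of errors to zero, and Lei and Rinaldo \cite{LR} proved consistency at logarithmic degrees. Entrywise eigenvector analysis has given exact recovery and sharp error exponents in sparse graphs \cite{AFWZ,Lei,Zha}, and Zhou \cite{Zho} matches the oracle risk up to a constant by adding a likelihood step. These works retain only signal eigenvectors and use the gap that separates them from the rest of the spectrum. For many blocks, Vu \cite{Vu} analyzed a projection method with sample splitting, which Mao and Zhang \cite{MZ} removed for the symmetric model with $R=K$. L\"offler, Zhang and Zhou \cite{LZZ} need no spectral gap, but their noise is isotropic Gaussian.

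Less is known for $R>d$. Fishkind et al.\ \cite{Fis} allowed a fixed $R\ge d$ and obtained at most $n^{\epsilon}$ errors for any $\epsilon>3/4$. Taing and Levin \cite{TL} bounded the contribution of the extra coordinates to each row by $\sqrt{R-d}\,n^{-1/4}$, up to logarithms. Their theorem is for weighted graphs with equal noise variances, and they leave binary graphs as a conjecture. A bound on the lengths of the rows cannot handle large $R$, because the rows really are long. We instead bound their components along the directions that join the centroids.

Section~\ref{sec:model} describes the model and the clustering criterion. Section~\ref{sec:main} proves the main theorem and the sharp threshold. Section~\ref{sec:ext} treats unknown $K$ and the original setting of \cite{STFP}, and Section~\ref{sec:und} treats undirected graphs. Section~\ref{sec:disc} discusses limitations. The appendices contain the proofs of the lemmas and the concentration inequalities.

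\section{Model and Embedding}\label{sec:model}

\subsection{Stochastic Blockmodel}

Let $K\ge2$, let $P\in[0,1]^{K\times K}$ have rank $d$, and fix a membership function $\tau:[n]\to[K]$. Put $Q_{uv}=P_{\tau(u)\tau(v)}$. The adjacency matrix $A$ has zero diagonal and independent entries $A_{uv}\sim\mathrm{Bernoulli}(Q_{uv})$ for $u\ne v$. Block $i$ has size $n_i$ and indicator vector $1_i$. Except in Corollary~\ref{cor:fixed}, we assume that for some $\gamma,p,\kappa\in(0,1]$,
\begin{equation}\label{eq:model}
n_i\ge\gamma n,\qquad P_{ij}\le p,\qquad P_{ij}(1-P_{ij})\ge\kappa p\qquad\text{for all }i,j .
\end{equation}
Everything except $\kappa$ may depend on $n$.

\subsection{Embedding}

Let $Q=U\Sigma V^T$ be a singular value decomposition with $d$ columns. The rows of $[U\Sigma^s|V\Sigma^s]$ are constant on blocks. Let $\Delta_{ij}$ be the distance between the rows for blocks $i$ and $j$, and let $\Delta=\min_{i\ne j}\Delta_{ij}$. Ties among the singular values of $A$ may be broken arbitrarily.

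\subsection{Clustering Criterion}

Associate with a partition of $[n]$ the orthogonal projection $B$ onto the vectors that are constant on its parts. Write $\Pi$ for the projection of the true partition. The square error of the partition is
\[
\|(I-B)\tilde Z\|_F^2=\|\tilde Z\|_F^2-\langle\tilde Z\tilde Z^T,B\rangle ,
\]
and its number of parts is $\tr B$. Every such $B$ lies in the set $\mathcal B$ of positive semidefinite matrices with nonnegative entries and unit row sums. The relaxation of Peng and Wei \cite{PW} maximizes $\langle\tilde Z\tilde Z^T,B\rangle$ over $B\in\mathcal B$ with $\tr B=K$.

We call the clustering \emph{exact} if the true partition is the only minimizer in Step~3 and $\Pi$ is the only solution of the relaxation. In that case no node is mis-assigned, and Step~3 can be carried out by semidefinite programming.

\section{Main Results}\label{sec:main}

\subsection{Notation}\label{sec:not}

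We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|\row$ for the largest row norm and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Constants hidden in $\lesssim$ depend only on $\kappa$ unless stated otherwise. Fix $\ell\ge\log^2n$, and put $\delta=(np)^{-1/2}$ and $N=\gamma n$. A bound is \emph{$r$-likely} if, for each fixed $C_0$, it holds with probability at least $1-e^{-C_0r}$ once its hidden constant is large enough in terms of $C_0$.

Define
\[
H=\delta\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad
\bar H=\delta\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix},\qquad W=H-\bar H .
\]
If $np/\ell^2$ exceeds a large constant, then with probability at least $1-e^{-2\ell}$,
\begin{equation}\label{eq:op}
\|W\|\le\omega
\end{equation}
for an absolute constant $\omega\ge1$; see Appendix~\ref{app:conc}.

Each node has two indices in $H$, one in each half. A \emph{class} consists of the indices of one block in one half. Two distinct indices $u,v$ of a class are \emph{twins}, and for them $\nabla Y=Y_u-Y_v$ denotes the difference of two rows of $Y$. For a vector $y$, let $\osc(y)$ be the maximum of $|\nabla y|$ over all twins. Let $\cX$ be the set of the $2K$ class indicators, each divided by the size of its class. Thus $\|x\|\le N^{-1/2}$ for $x\in\cX$.

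Let $S$ be the matrix obtained from $\bar H$ on replacing each $\delta Q_{uv}$ by $Q_{uv}(1-Q_{uv})/n$. For indices of different nodes, $S_{uv}$ is the variance of $H_{uv}$. For $z=t+i\eta$ with $\eta>0$, put
\[
G=(H-z)^{-1},\qquad \zeta_u=z+\sum_wS_{uw}G_{ww},\qquad \theta=\eta+\frac1n\Im\tr G .
\]
The number $\zeta_u$ depends only on the class of $u$. We often use the identity $\Im G=\eta G^*G$. The two diagonal blocks of $G$ have equal traces, because $AA^T$ and $A^TA$ have the same spectrum. Hence \eqref{eq:model} gives
\begin{equation}\label{eq:flat}
\Im\zeta_u\ge\max(\eta,\kappa\theta/2).
\end{equation}
A \emph{minor} is obtained by deleting both indices of some nodes, keeping $n$ and $\delta$ unchanged. These definitions and \eqref{eq:flat} apply to minors as well.

Given twins $u,v$, let $\cI$ be the set of the four indices of their nodes, and let a prime denote deletion of $\cI$. Write the submatrix of $H$ with rows outside $\cI$ and columns in $\cI$ as $q+h$, where $q$ is its mean. The entries of $h$ are independent of each other and of $H'$, and the columns $q_u$ and $q_v$ are equal. With $G'=(H'-z)^{-1}$, the equation $Y=GX$ implies
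\begin{equation}\label{eq:schur}
Y'=G'\bigl(X'-(q+h)Y_{\cI}\bigr).
\end{equation}
The matrix $G-(G'\oplus0)$ has rank at most $4$ and norm at most $2/\eta$, so
\begin{equation}\label{eq:rank}
|\zeta_u-\zeta_u'|\le 8/(n\eta),\qquad |\theta-\theta'|\le8/(n\eta).
\end{equation}
Finally, we measure linear and quadratic fluctuations by
\begin{align*}
\cN_r(Y)&=n^{-1/2}\|Y\|_F+(r/n)^{1/2}\|Y\|+\ell\delta\|Y\|\row,\\
\cE(M)&=\ell n^{-1}\|M\|_F+\ell^{3/2}\delta n^{-1/2}\|M\|\row+\ell\delta\|M\|_{\max}.
\end{align*}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There is a constant $C=C(\kappa)$ with the following property. Suppose that \eqref{eq:model} holds, that $0<s\le1/2$ and $\ell\ge\log^2n$, and that
\begin{equation}\label{eq:hyp}
\gamma^2np\ge C\ell^2,\qquad \Delta^2\ge C\ell\,\frac{(np)^s}{\gamma n}.
\end{equation}
Then, with probability at least $1-e^{-\ell}$, the clustering in Algorithm~\ref{alg} is exact for all $R\in\{d,\dots,n\}$ simultaneously.
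\end{theorem}

No lower bound on the nonzero singular values of $P$ is assumed. As an example, take $s=1/2$ and $K$ equal blocks, with edge probability $a$ within blocks and $b$ between them. Then $\Delta^2=4|a-b|$. For fixed $a\ne b$ in $(0,1)$, the theorem allows $K$ up to a constant multiple of $\sqrt n/\log^2n$.

When $R>d$ the spectrum is cut among the noise singular values, where there is no useful gap, so we work with the resolvent. We first compare the rows of $G$ at two twins. The mean matrix cancels in this comparison, whatever its rank or singular values. We then deduce that $G$ maps class indicators to vectors with uniformly small entries, even very near the real axis. Integration in $\eta$ transfers this to every spectral truncation, and a deterministic lemma completes the proof. The lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:twin}
Assume $\ell\delta\le1$. In $H$ or a minor, fix twins $u,v$, a point $z$, and deterministic matrices $X,\Phi$ of equal size. Let $Y=GX$. For $r\in\{\log n,\ell\}$ it is $r$-likely that
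\begin{multline*}
\|\zeta_u\nabla Y+\nabla X-\nabla(H\Phi)\|\\
\lesssim\cN_r(Y-\Phi)+\Bigl(\delta+\frac1{n\eta}+\cE(G')\Bigr)\bigl(\|Y\|\row+\|\Phi\|\row\bigr).
\end{multline*}
The variance lower bound in \eqref{eq:model} is not needed here.
\end{lemma}

The next proposition is the main step. Its proof borrows from work on local laws for random matrices \cite{EKYY,AEK17}. Induction over scales and minors appears in \cite{CMS}, and halving the scale in \cite{BKY}. Step~2 is a random counterpart of the way solutions of the quadratic vector equation are bounded through their imaginary parts in \cite{AEK19}. Since we compare twins with each other, we need neither a limiting law nor its stability at spectral edges.

\begin{proposition}\label{prop:res}
Assume \eqref{eq:model} and the first condition in \eqref{eq:hyp}. There is $\varepsilon=\varepsilon(\kappa)>0$ such that the following holds with probability at least $1-e^{-2\ell}$, where $\eta_0=\ell^2/(\varepsilon^2n\sqrt\gamma)$. For all $|t|\le n$, $\eta_0\le\eta\le n^3$ and $x\in\cX$,
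\begin{gather*}
\|G\|_{\max}\lesssim\gamma^{-1/2},\qquad \min_u|\zeta_u|\gtrsim\sqrt\gamma,\\
\|Gx\|_\infty\lesssim\sqrt{\frac\ell N}\,\|Gx\|,\qquad
\osc(Gx)\lesssim\sqrt{\frac\ell N}\,\frac{\|Gx\|}{\max(1,\eta)} .
\end{gather*}
The first bound also holds for all minors with at most two nodes deleted.
\end{proposition}

\begin{proof}
We choose large constants $C_2$ and $C_1$, then a small $\varepsilon$, and then $C\ge\varepsilon^{-2}$. Hidden constants in this proof depend on none of them. Note that a large $C$ forces $n$ to be large. We have $1/n\le\eta_0\le1$, and for $\eta\ge\eta_0$,
\[
\ell\delta\le\varepsilon\gamma,\qquad \psi:=\frac{\ell^2}{n\eta}\le\varepsilon^2\sqrt\gamma .
\]
The resolvent is $n^2$-Lipschitz in this region, and $\|Gx\|\ge\|x\|/(3n^3)$. It therefore suffices to treat $z$ in the lattice $n^{-20}(\mathbb Z+i\mathbb Z)$.

Let $k_0=\lceil\log_2n\rceil$. Consider all lattice points in the region, all minors with at most $2k_0+2$ nodes deleted, and all twins $u,v$. Every class in such a minor has at least $\gamma n/2$ indices. Apply Lemma~\ref{lem:twin} with $r=\ell$ and $\Phi=0$, taking for $X$ the identity, each basis vector $e_w$, the vector $e_u-e_v$ and, in $H$ itself, each $x\in\cX$. Also apply Lemma~\ref{lem:conc}(b), conditionally on $H'$, to the matrix $M$ of Step~2. There are $\exp(O(\log^2n))$ events, so all hold with probability at least $1-e^{-2\ell}$. The rest of the argument is deterministic.

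We prove the following by induction on $k=0,\dots,k_0$, for $\eta\ge\max(2^{-k},\eta_0)$ and minors with at most $2(k_0+1-k)$ nodes deleted:
\begin{enumerate}
\item[(i)] $\|G\|_{\max}\le C_1\gamma^{-1/2}$;
\item[(ii)] $\max_w\Im G_{ww}\le C_1(\theta+\psi)/\gamma$;
\item[(iii)] $\min_u|\zeta_u|\ge\sqrt{\kappa\gamma}/10-2C_2\psi$.
\end{enumerate}
All three are immediate for $\eta\ge1$. For $\eta<1$ we may assume them at $z+i\eta$, for both $G$ and $G'$.

\emph{Step 1: preliminary bounds.} The spectral theorem gives $\Im G_{ww}(z)\le2\Im G_{ww}(z+i\eta)$ and $\theta(z+i\eta)\le2\theta(z)$. The resolvent identity gives, for all indices $w,j$,
\begin{equation}\label{eq:half}
|G_{wj}(z)-G_{wj}(z+i\eta)|\le\bigl(\Im G_{ww}(z)\Im G_{jj}(z)\bigr)^{1/2}.
\end{equation}
Together with \eqref{eq:rank}, these show that at $z$,
\begin{equation}\label{eq:prior}
\|G\|_{\max},\ \|G'\|_{\max}\le3C_1\gamma^{-1/2},\qquad \max_w\Im G'_{ww}\le8C_1(\theta+\psi)/\gamma .
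\end{equation}
Suppose that $M=G'$ or that $0\preceq M\preceq\Im G'$. Then $\|M\|_F^2\le n(\theta+\psi)/\eta$ and $\|M\|\row^2\le\|M\|_{\max}/\eta$, so
\begin{equation}\label{eq:E}
\cE(M)\lesssim\sqrt{\psi(\theta+\psi)}+\varepsilon\gamma\|M\|_{\max}.
\end{equation}
In particular $\cE(G')\lesssim\varepsilon C_1(\sqrt\gamma+\theta)$. Put $\cN(Y)=n^{-1/2}(\|Y\|_F+\sqrt\ell\,\|Y\|)$. Lemma~\ref{lem:twin} and \eqref{eq:flat} now give
\begin{equation}\label{eq:star}
\|\zeta_u\nabla Y+\nabla X\|\lesssim\cN(Y)+\varepsilon C_1(\sqrt\gamma+|\zeta_u|)\|Y\|\row .
\end{equation}
This also holds for $\eta\ge1$, where \eqref{eq:prior} is trivial.

\emph{Step 2: proof of (iii).} By \eqref{eq:half}, $|\zeta_u(z)-\zeta_u(z+i\eta)|\le\theta$. Since $\psi$ is halved at $z+i\eta$, this proves (iii) when $\theta\le C_2\psi$.

Now let $\theta>C_2\psi$, and suppose that $|\zeta_u|<\sqrt{\kappa\gamma}/10$ on some class. Take any twins $u,v$ in that class and put $y=G(e_u-e_v)$. By \eqref{eq:prior}, $\|y\|_\infty\le6C_1\gamma^{-1/2}$ and $\cN(y)\lesssim(C_1\psi/\sqrt\gamma)^{1/2}\le\varepsilon\sqrt{C_1}$. Thus \eqref{eq:star} gives $|\zeta_u\nabla y+2|\le1$ for small $\varepsilon$, and hence
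\[
\|y_{\cI}\|^2\ge\frac1{2|\zeta_u|^2}.
\]
Let $\Pi_q$ be the orthogonal projection onto the column space of $G'q$, and set $M=\eta\,(G')^*(I-\Pi_q)G'$. This matrix is determined by $H'$. It satisfies $0\preceq M\preceq\Im G'$ and $\tr(\Im G'-M)\le4/\eta$. Applying $I-\Pi_q$ to \eqref{eq:schur}, in which $X'=0$, we get
\[
\eta\|y\|^2\ge y_{\cI}^*(\eta I+h^TMh)y_{\cI}.
\]
By Lemma~\ref{lem:conc}(b), the $4\times4$ matrix on the right is within $O(\cE(M))$ of the diagonal matrix with entries $\eta+\sum_jS_{wj}M_{jj}$, $w\in\cI$. These entries are at least $\kappa\theta/2-\psi$, by \eqref{eq:flat} and \eqref{eq:rank}. By \eqref{eq:prior} and \eqref{eq:E}, $\cE(M)\lesssim(C_2^{-1/2}+\varepsilon C_1)\theta$. For large $C_2$ and small $\varepsilon$ we conclude that
\[
\eta\|G(e_u-e_v)\|^2\ge\frac{\kappa\theta}4\|y_{\cI}\|^2\ge\frac{\kappa\theta}{8|\zeta_u|^2}.
\]
Sum this over at least $\gamma n/5$ disjoint pairs in the class. The vectors $e_u-e_v$ are orthogonal, so the left sides add up to at most $2\eta\|G\|_F^2\le2n\theta$. Hence $|\zeta_u|^2\ge\kappa\gamma/80$, a contradiction.

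\emph{Step 3: proof of (i) and (ii).} For small $\varepsilon$, (iii) gives $|\zeta_u|\ge\sqrt{\kappa\gamma}/20$. Every class contains a row of $Y$ of norm at most $\|Y\|_F/\sqrt{\gamma n/2}$. Compare the other rows with this one using \eqref{eq:star}, and absorb the term $\varepsilon C_1\|Y\|\row$. This gives
\begin{equation}\label{eq:rows}
\|Y\|\row\lesssim\gamma^{-1/2}\Bigl(\max_{\text{twins}}\|\nabla X\|+\cN(Y)\Bigr).
\end{equation}
For $X=e_w$ we have $\cN(Y)\lesssim\varepsilon\sqrt{C_1}\le1$, which proves (i) if $C_1$ is large. For $X=I$, squaring \eqref{eq:rows} and multiplying by $\eta$ proves (ii). The induction is complete.

Taking $X=x\in\cX$ in \eqref{eq:rows} gives the bound on $\|Gx\|_\infty$, and hence that on $\osc(Gx)$ for $\eta\le1$. For $\eta\ge1$, use Lemma~\ref{lem:twin} once more, with $\cE(G')\lesssim1$ and $|\zeta_u|\ge\eta$.
\end{proof}

From now on $\varepsilon$ is a fixed constant. Let $F_R=\tilde U\tilde U^T\oplus\tilde V\tilde V^T$, and normalize the embedding as $Z=\delta^s\tilde Z$. Then $ZZ^T$ is the sum of the two diagonal blocks of $|H|^{2s}F_R$. Let $c_i$ be the mean of the rows of $Z$ in block $i$, and put
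\[
E=(I-\Pi)Z,\qquad D_{ij}=\delta^{2s}\Delta_{ij}^2,\qquad x_{ij}=1_i/n_i-1_j/n_j .
\]

\begin{lemma}\label{lem:osc}
On the event of \eqref{eq:op} and Proposition~\ref{prop:res}, $\osc(|H|^{2s}F_Rx)\lesssim\ell/N$ for all $R\ge d$ and $x\in\cX$.
\end{lemma}

\begin{lemma}\label{lem:cent}
If \eqref{eq:op} holds, then for all $R\ge d$ and $0<a\le1$,
\[
\|E\|^2\le2\omega,\qquad \bigl|\,\|c_i-c_j\|^2-D_{ij}\bigr|\le aD_{ij}+\frac{12\omega}{aN}.
\]
\end{lemma}

The last lemma is a variant of known conditions for exactness of the Peng--Wei relaxation, in particular the proximity condition of Li et al.\ \cite{Li} and the analysis of Giraud and Verzelen \cite{GV}. A trace penalty was used by Chen and Yang \cite{CY}.

\begin{lemma}\label{lem:cert}
For $i\ne j$ and $u$ in block $i$, put
\[
g_{ij}=\|c_i-c_j\|^2-\lambda(n_i^{-1}+n_j^{-1}),\qquad a_{uj}=2\langle E_u,c_j-c_i\rangle .
\]
Suppose that one of the following holds for all such $i,j,u$:
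\begin{enumerate}
\item[(a)] $\lambda>\|E\|^2$ and $a_{uj}<g_{ij}/2$;
\item[(b)] $\lambda>4K^2\|E\|^2$, $\|c_i-c_j\|^2\le2g_{ij}$ and $a_{uj}<g_{ij}$.
\end{enumerate}
Then $\Pi$ is the only maximizer of $\langle ZZ^T,B\rangle-\lambda\tr B$ on $\mathcal B$. In particular, the clustering is exact.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of \eqref{eq:op} and Proposition~\ref{prop:res}, which does not depend on $R$. Since $c_i-c_j=Z^Tx_{ij}$, for $u$ in block $i$ we have
\begin{equation}\label{eq:cross}
-\tfrac12a_{uj}=(ZZ^Tx_{ij})_u-\frac1{n_i}\sum_{\tau(v)=i}(ZZ^Tx_{ij})_v .
\end{equation}
Lemma~\ref{lem:osc} therefore gives $|a_{uj}|\lesssim\ell/N$. By \eqref{eq:hyp}, $D_{ij}\ge C\ell/N$. For any $\lambda\in(2\omega,2\ell]$, Lemma~\ref{lem:cent} with $a=1/2$ gives $\lambda>\|E\|^2$ and $g_{ij}\ge(C/2-O(1))\ell/N$. For large $C$, Lemma~\ref{lem:cert}(a) applies.
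\end{proof}

\subsection{Sharp Threshold}

We next show that the extra dimensions need not cost even a constant factor. Let $s=1/2$. For $i\ne j$ and any node $u$ of block $i$, define
\[
\nu_{ij}^2=\sum_{w=1}^n\Bigl\{Q_{uw}(1-Q_{uw})(VU^Tx_{ij})_w^2+Q_{wu}(1-Q_{wu})(UV^Tx_{ij})_w^2\Bigr\},
\]
and let
\[
I_n=\min_{i\ne j}\frac{\Delta_{ij}^4}{8\nu_{ij}^2}.
\]

\begin{theorem}\label{thm:sharp}
Let $s=1/2$, and let \eqref{eq:model} hold with $K,\gamma,\kappa$ fixed. Suppose that $np\ge\log^8n$ and $\sigma:=\sigma_K(Q)/\sqrt{np}\to\infty$, where $\sigma_K$ is the $K$th largest singular value.
\begin{enumerate}
\item[(a)] If $\liminf I_n/\log n>1$, then with probability tending to one the clustering is exact for all $R\in\{K,\dots,n\}$.
\item[(b)] If $\limsup I_n/\log n<1$, then with probability tending to one there is no $R\in\{K,\dots,n\}$ for which the true partition minimizes the square error.
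\end{enumerate}
\end{theorem}

In the proof we take $\ell=\log^2n$ and let constants depend on $K$ and $\gamma$ as well. We need the following refinement of Lemma~\ref{lem:osc}.

\begin{lemma}\label{lem:exp}
Let $J=\operatorname{sgn}(\bar H)$. Under the hypotheses of Theorem~\ref{thm:sharp}, with probability tending to one,
\[
\max_{R\ge K}\max_{x\in\cX}\osc(|H|F_Rx-HJx)=o\bigl(\sqrt{\log n}/n\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $i\ne j$ and put
\[
L=(A-\mathbb EA)VU^Tx_{ij}+(A-\mathbb EA)^TUV^Tx_{ij}.
\]
Since $d=K$, the vectors $VU^Tx_{ij}$ and $UV^Tx_{ij}$ are constant on blocks and have norm $\|x_{ij}\|$. Their entries are thus $O(1/n)$, and $\delta\nu_{ij}$ is of order $1/n$. By \eqref{eq:op}, the mean of $\delta L$ over block $i$ is $O(1/n)$. Also $D_{ij}\gtrsim\sigma/n$. Now \eqref{eq:cross}, Lemma~\ref{lem:exp} and Lemma~\ref{lem:cent} give, uniformly in $R\ge K$ and $u$ in block $i$,
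\begin{equation}\label{eq:lin}
a_{uj}=-2\delta L_u+o(\delta\nu_{ij}\sqrt{\log n}),\qquad \|c_i-c_j\|^2=(1+o(1))\delta\Delta_{ij}^2 .
\end{equation}

We claim that, in probability,
\begin{equation}\label{eq:max}
\max_{\tau(u)=i}(-L_u)=(1+o(1))\nu_{ij}\sqrt{2\log n}.
\end{equation}
Each $L_u$ is a sum of independent centered terms of size $O(1/n)=o(\nu_{ij}/\log n)$, with total variance $(1-o(1))\nu_{ij}^2$. Bernstein's inequality and a union bound give the upper bound. For the lower bound, fix a set $T$ of $\lfloor n/\log n\rfloor$ nodes in block $i$. By Bernstein's inequality, edges inside $T$ contribute $O(\nu_{ij})$ to every $L_u$ with $u\in T$. The remaining sums are independent over $u\in T$ and have variance $(1-o(1))\nu_{ij}^2$. For fixed $0<a<1$, Kolmogorov's lower bound (Appendix~\ref{app:conc}) shows that each is below $-\nu_{ij}\sqrt{2a\log n}$ with probability at least $n^{-a-o(1)}$. This proves \eqref{eq:max}.

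In case (a), \eqref{eq:lin} and \eqref{eq:max} give $a_{uj}\le(1-c)\|c_i-c_j\|^2$ for all $i,j,u,R$ and some fixed $c>0$. For $\lambda=9K^2\omega$ we have $g_{ij}=(1-o(1))\|c_i-c_j\|^2$, so Lemma~\ref{lem:cert}(b) applies.

In case (b), take the pair attaining $I_n$. Some node $u$ of block $i$ has $a_{uj}>\|c_i-c_j\|^2$ for all $R$. This node is strictly closer to $c_j$ than to $c_i$, and moving it lowers the square error.
\end{proof}

\section{Extensions}\label{sec:ext}

The choice $R=n$ needs no knowledge of $d$. Knowledge of $K$ can be removed too. Let $\bar d=n^{-1}\sum_{u,v}A_{uv}$ be the average degree.

\begin{corollary}\label{cor:K}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-e^{-\ell}$, for every $R\ge d$ the true partition is the only minimizer of
\[
\|(I-B)\tilde Z\|_F^2+(\bar d^{\,s}\log n)\tr B
\]
among partitions with any number of parts.
\end{corollary}

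\begin{proof}
By \eqref{eq:op}, $\kappa np/2\le\bar d\le2np$. After normalization the penalty is $\lambda=(\bar d/np)^s\log n$, which lies in $(2\omega,2\ell]$ when $C$ is large. The proof of Theorem~\ref{thm:main} covers every such $\lambda$.
\end{proof}

We now return to the exact setting of \cite{STFP}, where entries of $P$ may equal $0$ or $1$.

\begin{corollary}\label{cor:fixed}
Fix $P\in[0,1]^{K\times K}$ such that any two blocks differ in their rows or in their columns. Let the memberships be independent, with fixed positive probabilities, and let $s=1/2$. With probability one, for all but finitely many $n$, the clustering is exact for every $R\in\{d,\dots,n\}$.
\end{corollary}

If all entries of $P$ lie in $(0,1)$, this follows from Theorem~\ref{thm:main} and the Borel--Cantelli lemma. Appendix~\ref{app:proofs} gives a proof for the general case.

\section{Undirected Version}\label{sec:und}

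Let $P$ and $A$ be symmetric, with the entries of $A$ above the diagonal independent. We cluster the rows of $\tilde U\tilde\Sigma^s$. Accordingly, $\Delta_{ij}$ is computed from $U\Sigma^s$, and only the first summand is kept in $\nu_{ij}^2$.

\begin{theorem}
With these conventions, Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollaries~\ref{cor:K} and~\ref{cor:fixed} hold for undirected graphs.
\end{theorem}

\begin{proof}
Take $H=\delta A$, $\bar H=\delta Q$ and $F_R=\tilde U\tilde U^T$, and keep only the first term of $L$. Each node now has one index, the classes are the blocks, and $\cI=\{u,v\}$. Inequality \eqref{eq:flat} holds because every entry of $S$ is at least $\kappa/n$. The entries of $h$ remain independent of each other and of $H'$, and $q_u=q_v$. The proofs then apply unchanged.
\end{proof}

For the planted partition model with $K$ equal blocks and edge probabilities $a$ and $b$, we have $\Delta_{ij}^2=2|a-b|$ and $VU^Tx_{ij}=\pm x_{ij}$. Hence
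\[
I_n=\frac{n(a-b)^2}{2K\{a(1-a)+b(1-b)\}} .
\]
Here $\sigma^2$ has the order of $I_n$, so the condition $\sigma\to\infty$ is automatic near the threshold. When $I_n$ has order $\log n$ and $np\ge\log^8n$, a Taylor expansion gives
\[
I_n=-(1+o(1))\frac{2n}K\log\Bigl(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Bigr).
\]
This is the exponent of the minimax error rate \cite{ZZ}. For $K=2$, no estimator recovers the blocks with probability tending to one below the threshold of Theorem~\ref{thm:sharp} \cite{MNS}. Algorithm~\ref{alg} thus attains the information-theoretic threshold in all dimensions $2\le R\le n$ at once.

\section{Discussion}\label{sec:disc}

Some scaling of the singular vectors is necessary for results of this kind. If $s=0$ and $R=n$, then $\tilde Z\tilde Z^T=2I$ and all partitions into $K$ parts have the same square error. For a fixed model with entries in $(0,1)$, $\Delta^2$ has order $n^{2s-1}$, so Theorem~\ref{thm:main} applies to every fixed $s\in(0,1/2]$, however small.

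Our theorems require degrees of order $\log^4n$ and $\log^8n$, respectively. For the correct dimension and a well-separated spectrum, earlier results reach order $\log n$ \cite{AFWZ,Lei,Zha}. We do not know whether exactness in all dimensions persists that far. We also have not determined the sharp threshold when $P$ is singular. In that case a class indicator can have substantial mass on the noise singular vectors, and the threshold may depend on $R/n$.

\appendix
\section{Proofs of Technical Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
Condition on $H'$. Put $b=h_u-h_v$ and
\[
\Psi=G'X'-\Phi'-G'qY_{\cI}=Y'-\Phi'+G'hY_{\cI},
\]
where the second equality is \eqref{eq:schur}. Since $q_u=q_v$, subtracting rows $u$ and $v$ of $(H-z)Y=X$ gives
\[
\nabla X+z\nabla Y=b^T\Phi'+b^T\Psi-b^TG'hY_{\cI}+O(\delta\|Y\|\row).
\]
Similarly, $b^T\Phi'=\nabla(H\Phi)+O(\delta\|\Phi\|\row)$. Lemma~\ref{lem:conc}(b) and \eqref{eq:rank} give
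\begin{gather*}
b^TG'hY_{\cI}=(\zeta_u-z)\nabla Y+O\Bigl(\bigl(\cE(G')+\tfrac1{n\eta}\bigr)\|Y\|\row\Bigr),\\
\cN_r(\Psi)\lesssim\cN_r(Y-\Phi)+\cE(G')\|Y\|\row .
\end{gather*}
It remains to show that $\|b^T\Psi\|\lesssim\cN_r(\Psi)$, although $\Psi$ depends on $b$.

The column space $\mathcal L$ of $G'q$ is determined by $H'$ and has real dimension at most $8$. Its unit sphere in the norm $\cN_r$ has a $1/2$-net of at most $5^8$ points. Lemma~\ref{lem:conc}(a) on this net gives $|b^Ty|\lesssim\cN_r(y)$ for all $y\in\mathcal L$. If $\Xi$ is a matrix with columns in $\mathcal L$, it follows that
\[
\|b^T\Xi\|=\sup_{\|e\|=1}|b^T\Xi e|\lesssim\sup_{\|e\|=1}\cN_r(\Xi e)\le\cN_r(\Xi).
\]
Let $\Psi_0$ minimize $\cN_r$ among all matrices $G'X'-\Phi'+\Xi$ with such $\Xi$. It is determined by $H'$, so Lemma~\ref{lem:conc}(a) gives $\|b^T\Psi_0\|\lesssim\cN_r(\Psi_0)\le\cN_r(\Psi)$. Finally, $\Psi-\Psi_0$ has columns in $\mathcal L$, and $\cN_r(\Psi-\Psi_0)\le2\cN_r(\Psi)$.
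\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
We first record three deterministic facts, which will also be used later.

Let $t_R=\delta\sigma_{R+1}(A)$, with $t_n=0$. Weyl's inequality gives $t_R\le\omega$ for $R\ge d$. Call an orthogonal projection $F$ a \emph{cut at $t$} if $1\{|H|>t\}\preceq F\preceq1\{|H|\ge t\}$. Then $F_R$ is a cut at $t_R$, and
\begin{equation}\label{eq:layer}
|H|^{2s}F_R=|H|^{2s}-\int_0^{t_R}\bigl(1\{|H|>t\}-F_R\bigr)\,2st^{2s-1}\,dt .
\end{equation}
Next, with $c_s=(2/\pi)\sin(\pi s)\le2s$, the spectral theorem gives
\begin{equation}\label{eq:power}
|H|^{2s}x=c_s\int_0^\infty\eta^{2s-1}\bigl(x-\eta\Im G(i\eta)x\bigr)\,d\eta ,
\end{equation}
where the bracket equals $H^2(H^2+\eta^2)^{-1}x$.

Third, for a cut $F$ at $t\ge0$, $x\in\cX$, $a>0$ and $b\in(0,\infty]$,
\begin{equation}\label{eq:cut}
\osc(Fx)\lesssim\sum_\pm\int_a^\infty\osc\bigl(G(\pm t+i\eta)x\bigr)\,d\eta+\varpi\|x^{(b)}\|+\frac ab\|x\| .
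\end{equation}
Here $\varpi^2=\max_{u,\pm}a\Im G_{uu}(\pm t+ia)$, and $x^{(b)}$ is the projection of $x$ onto the eigenspaces of $H$ with eigenvalues within $b$ of $\pm t$. To prove \eqref{eq:cut}, note that
\[
\frac12+\frac1\pi\int_a^\infty\Re\frac1{\xi-t-i\eta}\,d\eta=\frac12+\frac1\pi\arctan\frac{\xi-t}a
\]
differs from $1\{\xi>t\}$ by a function $f$ with $|f(\xi)|\le a/|\xi-t-ia|$. Thus $\|f(H)e_u\|\le\varpi$, and splitting $x$ gives $|e_u^Tf(H)x|\le\varpi\|x^{(b)}\|+(a/b)\|x\|$. The function $1\{\xi<-t\}$ is treated in the same way. The remainder $F-1\{|H|>t\}$ is a projection dominated by $F_0=1\{|H|=t\}$. It contributes at most $\|F_0e_u\|\|F_0x\|\le2\varpi\|x^{(b)}\|$ to entry $u$. Since $\osc(x)=0$, \eqref{eq:cut} follows.

Because $\|H\|\le n$ and $Gx=(GHx-x)/z$, the range $\eta\ge n^3$ contributes $O(\|x\|/n)$ to \eqref{eq:power} and \eqref{eq:cut}. We omit this range from now on.

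Take $a=\eta_0$ and $b=\infty$. Proposition~\ref{prop:res} gives $\varpi\lesssim\ell/\sqrt N$. Since $\|Gx\|\le\|x\|/\eta$, it also bounds the integrals in \eqref{eq:cut} by a multiple of $\sqrt{\ell/N}\,\|x\|\log n$. Hence $\osc(Fx)\lesssim\ell/N$ for every cut at every $t\le\omega$. This handles the integral in \eqref{eq:layer}.

In \eqref{eq:power}, the bracket has oscillation $O(\ell/N)$ for $\eta\le1$. For $\eta\ge\eta_0$ this is Proposition~\ref{prop:res}. For $\eta<\eta_0$ it follows from
\[
\eta\|G(i\eta)e_u\|\le\eta_0\|G(i\eta_0)e_u\|\lesssim\ell/\sqrt N .
\]
For $1\le\eta\le n^3$ the oscillation is $O(\sqrt\ell/(N\eta))$. Integrating, and using $s\le1/2$ and $c_s\le2s$, gives $\osc(|H|^{2s}x)\lesssim\ell/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cent}]
If a unit vector $y$ is orthogonal to all class indicators, then $\bar Hy=0$. Jensen's inequality gives $y^T|H|^{2s}F_Ry\le\|Wy\|^{2s}\le\omega$. Summing over the two halves gives $\|E\|^2\le2\omega$.

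Next, $H^2\preceq(1+a)\bar H^2+(2\omega^2/a)I$. The function $\xi\mapsto\xi^s$ is operator monotone, and subadditive on scalars, so
\[
|H|^{2s}\preceq(1+a)|\bar H|^{2s}+(2\omega/a)I .
\]
The same holds with $H$ and $\bar H$ exchanged. Moreover $0\preceq|H|^{2s}(I-F_R)\preceq\omega I$. Evaluate these quadratic forms at $x_{ij}$ placed in each half, and use $\|x_{ij}\|^2\le2/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $B\in\mathcal B$ and $\beta=\tr((I-\Pi)B)\ge0$. The rows of $B$ sum to one, and the $E_u$ sum to zero on each block. Therefore
\begin{align*}
\langle ZZ^T,\Pi-B\rangle&=\sum_{\tau(u)\ne\tau(v)}B_{uv}\Bigl(\tfrac12\|c_{\tau(u)}-c_{\tau(v)}\|^2-a_{u\tau(v)}\Bigr)-\langle EE^T,B\rangle,\\
\tr B-K&=\beta-\sum_{\tau(u)\ne\tau(v)}B_{uv}/n_{\tau(u)} .
\end{align*}
Since $\langle EE^T,B\rangle\le\|E\|^2\beta$, the objective at $\Pi$ exceeds that at $B$ by at least
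\[
\sum_{i<j}\ \sum_{\tau(u)=i,\,\tau(v)=j}B_{uv}(g_{ij}-a_{uj}-a_{vi})+(\lambda-\|E\|^2)\beta .
\]
Under (a), the coefficients of $\beta$ and of these $B_{uv}$ are positive.

Under (b), $g_{ij}>0$ because the $a_{uj}$ have mean zero on block $i$. Write
\[
g_{ij}-a_{uj}-a_{vi}=\frac{(g_{ij}-a_{uj})(g_{ij}-a_{vi})}{g_{ij}}-\frac{a_{uj}a_{vi}}{g_{ij}} .
\]
The first term is positive. The vector $(a_{uj})_{\tau(u)=i}$, extended by zeros, lies in the range of $I-\Pi$ and has squared norm at most $8g_{ij}\|E\|^2$. So the second term costs at most $8\|E\|^2\beta$ for each pair $i<j$, and the coefficient of $\beta$ remains positive.

In both cases a maximizer has $\beta=0$ and vanishes between different blocks, which forces $B=\Pi$. If $B\ne\Pi$ and $\tr B\le K$, it follows that $\langle ZZ^T,B\rangle<\langle ZZ^T,\Pi\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Put $\mu=\sqrt{\log n/n}$ and $\eta_1=\log^{-4}n$, so that $\delta\le\eta_1$. Fix $x\in\cX$. We must prove a bound $o(\mu\|x\|)$. Throughout, $|t|\le\omega$, $y=Gx$ and $\chi=\eta\|y\|/\|x\|$. In this proof $\Pi$ projects onto the vectors that are constant on classes.

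\emph{Step 1.} We show that with probability tending to one,
\begin{equation}\label{eq:chi}
\chi\lesssim\min\{1,\ (1+\eta)/\sigma,\ \sqrt\eta\}\qquad\text{for all }\eta\ge\eta_1 .
\end{equation}
The first bound is trivial. For the second, write $x=\bar Hx_0$ with $\|x_0\|\le\|x\|/\sigma$, and note that $y=x_0+G(z-W)x_0$.

For the third, fix $z$ with $\eta_1\le\eta\le1$. Given an index $u$, delete only its node, and use the notation of \eqref{eq:schur} for this deletion. Row $u$ of $(H-z)y=x$ gives
\[
(\bar Hy)_u-\zeta_uy_u-x_u+h_u^TG'x'=h_u^TG'(q+h)y_{\cI}-(\zeta_u-z)y_u+O(\delta\|y_{\cI}\|).
\]
The right side has modulus at most $\rho_u\|y_{\cI}\|$, where
\[
\mathbb E\rho_u^2\lesssim\delta^2\bigl(1+\mathbb E\|G'\|_{\max}^2\bigr)+\frac1{n\eta^2}\lesssim\eta^2 .
\]
Indeed, given $H'$, the diagonal part of $h_u^TG'h_u$ has mean $\zeta_u'-z$ and variance $O(\delta^2\|G'\|_{\max}^2)$. The other terms are centered, with variance $O(\|G'\|_F^2/n^2+\|G'q\|^2/n)$, and $\|q\|\lesssim1$. We have also used \eqref{eq:rank} and Proposition~\ref{prop:res}. The exceptional event of that proposition is negligible in all expectations here, since $\|G\|\le1/\eta_1$.

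The term $h_u^TG'x'$ has mean zero. Take expectations, average over $u$ in each class, and use Cauchy--Schwarz with $\|y\|\le\|x\|/\eta$. Since $|\zeta_u|\lesssim1$ outside the exceptional event, we obtain
\begin{equation}\label{eq:mean}
\sigma\|\mathbb E\Pi y\|\le\|\bar H\,\mathbb Ey\|\lesssim\|x\|+\mathbb E\|\Pi y\| .
\end{equation}

On the event of Proposition~\ref{prop:res}, $\delta\|G\|_{\max}=o(1)$. By the resolvent identity, flipping one edge at most doubles $\|y\|_\infty$. For $x_1\in\cX$, it therefore changes $x_1^Ty$ by at most
\[
4\delta\|Gx_1\|_\infty\|y\|_\infty\lesssim\delta\ell\|x_1\|\|x\|/(n\eta^2).
\]
There are at most $n^2$ edge variables, each of variance at most $p$. The Efron--Stein inequality gives
\[
\mathbb E\|\Pi y-\mathbb E\Pi y\|^2\lesssim\ell^2\|x\|^2/(n\eta^4).
\]
As $\sigma\to\infty$, \eqref{eq:mean} now yields $\|\mathbb E\Pi y\|\lesssim\|x\|$. By Chebyshev's inequality, with probability tending to one, $\|\Pi y\|\lesssim\|x\|$ at all $O(\eta_1^{-2})$ points of a grid of mesh $\eta_1/4$. At these points $\chi^2=\eta\Im(x^Ty)/\|x\|^2\lesssim\eta$. Moving $z$ to the nearest grid point changes $\|y\|$ by a bounded factor. This proves \eqref{eq:chi}.

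\emph{Step 2.} Let $\phi$ be $0$ or $(\bar H-z)^{-1}x$; both are constant on classes. For $\eta_1\le\eta\le n^3$, Proposition~\ref{prop:res} gives $\ell\delta+\cE(G')\lesssim\log^{-2}n$ and $\|y\|_\infty\lesssim n^{-1/2}\|y\|\log n$. Apply Lemma~\ref{lem:twin} with $r=\log n$ on the lattice used before, and extend by continuity. With probability tending to one, for all such $z$ and all twins,
\begin{equation}\label{eq:fine}
|\zeta_u\nabla y-\nabla(H\phi)|\lesssim\mu\|y-\phi\|+\frac{\|y\|+\|\phi\|}{\sqrt n\log n}.
\end{equation}
The case $\phi=0$ gives
\begin{equation}\label{eq:fine0}
\osc(y)\lesssim\frac{\mu\chi\|x\|}{\eta\max(1,\eta)} .
\end{equation}

\emph{Step 3.} Apply \eqref{eq:cut} with $a=\eta_0$ and $b=\eta_1$. By \eqref{eq:chi}, \eqref{eq:fine0} and dominated convergence, the range $\eta\ge\eta_1$ contributes $o(\mu\|x\|)$. Since $\chi$ increases with $\eta$, we have $\chi\lesssim1/\ell$ for $\eta\le\eta_1$. By Proposition~\ref{prop:res}, the range $\eta_0\le\eta\le\eta_1$ then contributes $O(n^{-1/2}\|x\|)$. So do the last two terms of \eqref{eq:cut}, because $\varpi\lesssim\ell/\sqrt n$ and $\|x^{(b)}\|\lesssim\|x\|/\ell$. Hence $\osc(Fx)=o(\mu\|x\|)$ uniformly over all cuts at all $t\le\omega$. By \eqref{eq:layer}, it remains to compare $|H|x$ with $HJx$.

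\emph{Step 4.} Take $z=i\eta$ and $\phi=(\bar H-z)^{-1}x$. The spectral theorem gives
\[
|H|x-HJx=\frac2\pi\int_0^\infty\Re\{H(y-\phi)\}\,d\eta .
\]
We have $\|\phi\|\le\|x\|/\max(\sigma,\eta)$, $\|y-\phi\|\le\omega\|\phi\|/\eta$ and $\nabla(Hy)=z\nabla y$. The range $\eta\ge n^3$ is again negligible. For $1\le\eta\le n^3$, combine \eqref{eq:fine} and \eqref{eq:fine0} with $|\zeta_u-z|\le2/\eta$ to get
\[
\osc(H(y-\phi))\lesssim\frac{\mu\|x\|}{\eta\max(\sigma,\eta)}+\frac{\|x\|}{\eta\sqrt n\log n}.
\]
The integral of the right side is $o(\mu\|x\|)$.

For $\eta\le1$ we bound the two terms separately. Lemma~\ref{lem:conc}(a), applied to the class indicators, gives $\osc(H\phi)\lesssim\mu\|\phi\|\le\mu\|x\|/\sigma$. For $\eta\ge\eta_1$, \eqref{eq:chi} and \eqref{eq:fine0} give $\osc(Hy)=\eta\osc(y)\lesssim\mu\|x\|/\sigma$. For $\eta<\eta_1$ we have $\eta\osc(y)\lesssim\ell\|x\|/\sqrt n$, as in the proof of Lemma~\ref{lem:osc}. All three bounds integrate to $o(\mu\|x\|)$.
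\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Fix $\gamma>0$ below every membership probability. With probability one, $n_i\ge\gamma n$ for all $i$ and all large $n$. Condition on such memberships, take $p=1$ and $\ell=\log^2n$, and let constants depend on $P$ and $\gamma$. Since $(QQ^T)^{1/2}\succeq QQ^T/n$, and likewise for $Q^TQ$,
\[
\Delta_{ij}^2\ge\gamma\bigl(\|P_{i\cdot}-P_{j\cdot}\|^2+\|P_{\cdot i}-P_{\cdot j}\|^2\bigr).
\]
Thus $D_{ij}\gtrsim n^{-1/2}$. Lemmas~\ref{lem:twin}, \ref{lem:cent} and~\ref{lem:cert}, and formulas \eqref{eq:op} and \eqref{eq:layer}--\eqref{eq:cut}, do not use $\kappa$.

Fix a small $a>0$. By Lemma~\ref{lem:twin} and the lattice argument, with probability at least $1-e^{-\ell}$, both \eqref{eq:op} and
\[
|\zeta_u\nabla(GX)+\nabla X|\le C_a\ell n^{-1/2}\|GX\|
\]
hold for all twins, $|t|\le\omega$, $a\le\eta\le n^3$, and $X$ a basis vector or an element of $\cX$. Recall that $|\zeta_u|\ge\eta$. For $x\in\cX$, the range $\eta\ge a$ therefore contributes $o(\|x\|)$ to the oscillations in \eqref{eq:power} and \eqref{eq:cut}. In particular $\osc(|H|x)\lesssim(a+o(1))\|x\|$.

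Now take $X=e_u$ and a twin $v$ with $|G_{vu}|\lesssim1/(a\sqrt n)$. This gives $G_{uu}=m_\alpha+o(1)$, where $\alpha$ is the class of $u$ and $m_\alpha=-1/\zeta_u$. Write $n\pi_\alpha$ for the size of class $\alpha$, and $b_{\alpha\beta}/n$ for the value of $S$ between classes $\alpha$ and $\beta$. Then
\[
-1/m_\alpha=z+\sum_\beta b_{\alpha\beta}\pi_\beta m_\beta+o(1).
\]
As in \cite{AEK19}, take imaginary parts. Since $\eta\ge a$, for large $n$ we get $\Im m_\alpha\ge|m_\alpha|^2b_{\alpha\beta}\pi_\beta\Im m_\beta$. Multiplying by the inequality with $\alpha$ and $\beta$ exchanged gives $b_{\alpha\beta}|m_\alpha m_\beta|\le1/\gamma$. Hence $|zm_\alpha|\le1+2/\gamma+o(1)$, and $\varpi\lesssim\sqrt{a/t}+o(1)$ in \eqref{eq:cut}.

Integrating in \eqref{eq:layer} gives $\osc(|H|F_Rx)\lesssim(\sqrt a+o(1))n^{-1/2}$ for all $R\ge d$, with a constant independent of $a$. For small $a$, \eqref{eq:cross} and Lemma~\ref{lem:cent} show that Lemma~\ref{lem:cert}(a) applies with $\lambda=3\omega$. The failure probabilities are summable, so the Borel--Cantelli lemma finishes the proof.
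\end{proof}

\section{Concentration Inequalities}\label{app:conc}

Besides the Bernstein and Efron--Stein inequalities, we use four published results. In them $C$ is an absolute constant and $t>0$.

\begin{itemize}
\item \emph{Operator norm} \cite{BvH}. Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $b$. If the variances in each row sum to at most $1$, then $\mathbb P[\|X\|>C+t]\le me^{-t^2/(Cb^2)}$. Applied to $H-\mathbb EH$, with $\|\mathbb EH-\bar H\|\le\delta$, this gives \eqref{eq:op}.

\item \emph{Talagrand's inequality} \cite{Bou}. Let $\xi$ be a sum of independent centered vectors of norm at most $b$ in a Euclidean space, and let $\nu^2=\sup_{\|e\|=1}\mathbb E\langle e,\xi\rangle^2$. Then $\mathbb P[\|\xi\|>C(\mathbb E\|\xi\|+\nu\sqrt t+bt)]\le e^{-t}$.

\item \emph{Decoupling} \cite{dlP}. If $f$ has independent entries, $g$ is an independent copy of $f$, and $M$ has zero diagonal, then $\mathbb P[|f^TMf|>t]\le C\,\mathbb P[C|f^TMg|>t]$.

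\item \emph{Kolmogorov's lower bound} \cite[Lemma 8.1]{LT}. Let $\xi$ be a sum of independent centered real variables bounded by $b$, with total variance $\nu^2$. If $t\to\infty$ and $tb/\nu\to0$, then $\mathbb P[\xi>t\nu]\ge e^{-(1+o(1))t^2/2}$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Assume $\ell\delta\le1$. Let $f,g$ be independent real vectors of length at most $2n$, whose entries are independent, centered, bounded by $\delta$ and of variance at most $1/n$.
\begin{enumerate}
\item[(a)] For a fixed complex matrix $Y$ and $r\in\{\log n,\ell\}$, it is $r$-likely that $\|f^TY\|\lesssim\cN_r(Y)$.
\item[(b)] For a fixed symmetric or Hermitian matrix $M$, it is $\ell$-likely that
\[
\cN_\ell(Mg)+|f^TMg|+|f^TMf-\mathbb Ef^TMf|\lesssim\cE(M).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Talagrand's inequality, with $\mathbb E\|f^TY\|\le\|Y\|_F/\sqrt n$, $\nu\le\|Y\|/\sqrt n$ and $b=\delta\|Y\|\row$.

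For (b), apply (a) to $M^T$ and to each of its columns:
\begin{align*}
\|Mg\|&\lesssim\sqrt{\ell/n}\,\|M\|_F+\ell\delta\|M\|\row,\\
\|Mg\|_\infty&\lesssim\sqrt{\ell/n}\,\|M\|\row+\ell\delta\|M\|_{\max}.
\end{align*}
Hence $\cN_\ell(Mg)\lesssim\cE(M)$. Applying (a) conditionally on $g$ bounds $f^TMg$, and decoupling then bounds the off-diagonal part of $f^TMf$. The variables $(f_w^2-\mathbb Ef_w^2)/\delta$ satisfy the assumptions made on the entries of $f$. By (a), the centered diagonal part is therefore $O(\delta\sqrt\ell\,\|M\|_{\max})$.
\end{proof}

\end{document}
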